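\documentclass[a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}

\title{A Short Proof of a Corrected Covering Bound for Sum-Rank Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ott, Liu and Wachter-Zeh stated that $\Fqm^n$, divided into $\ell$ blocks of length $\eta$, can be covered by $q^{(m-\lfloor\rho/\ell\rfloor)(n-\rho)}$ sum-rank balls of radius $\rho$. Their proof starts from a \emph{maximum sum-rank distance} code that need not exist. We prove the bound whenever $\lfloor\rho/\ell\rfloor\le|m-\eta|$, which includes every nontrivial case in which that code exists. The proof is one interpolation step, using only rank--nullity and the bound on the number of roots of a polynomial. Some restriction is necessary: for every $q$ and $\ell$, the bound is false if $\rho=n-1$ and $2\le\eta\le m\le2\eta-2$. We also give short proofs of their embedding theorem, their product bound and, with the intersection volume of two balls defined as a minimum, their lower bound from intersections.
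\end{abstract}

\section{Introduction}
The sum-rank metric measures a tuple of matrices by the sum of their ranks. It is used in multishot network coding~\cite{nobrega}, distributed storage and space-time coding; see~\cite{survey}. Codes meeting its Singleton bound are called \emph{maximum sum-rank distance} (MSRD) codes. Linearized Reed--Solomon codes~\cite{lrs} are examples with fewer than $q$ blocks, but MSRD codes do not exist for all parameters~\cite{bgr}.

The covering problem asks how many balls of a given radius are needed to cover a space. It is classical for the Hamming metric~\cite{cohen} and was studied for the rank metric by Gadouleau and Yan~\cite{gy08,gy09}. Ott, Liu and Wachter-Zeh~\cite{olw} carried these bounds over to the sum-rank metric. Later constructions use Hamming metric covering codes~\cite{chen,liu} or saturating systems~\cite{bbb}.

Let $\K(\rho)$ be the least number of sum-rank balls of radius $\rho$ that cover $\Fqm^n$, with $\ell$ blocks of length $\eta$. The main upper bound of~\cite{olw}, Theorem~9 there, reads
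\begin{equation}\label{eq:olw}
\K(\rho)\le q^{(m-\lfloor\rho/\ell\rfloor)(n-\rho)}
\end{equation}
for $0\le\rho\le\ell\min\{m,\eta\}$. \emph{In this generality the statement is false.} For $q=m=\eta=2$ and $\ell=\rho=1$ it gives $2$, whereas the true value is $3$~\cite[Table~I]{gy09}. Theorem~\ref{thm:top} below gives counterexamples for every $q$ and $\ell$.

Our main result, Theorem~\ref{thm:main}, is a short proof of~\eqref{eq:olw} with $\lfloor\rho/\ell\rfloor$ replaced by $\min\{\lfloor\rho/\ell\rfloor,|m-\eta|\}$. This is exactly~\eqref{eq:olw} whenever the MSRD code required in~\cite{olw} exists, and it needs no relation between $q$ and $\ell$.

The proof in~\cite{olw} follows that of~\cite[Prop.~10, Cor.~6]{gy08}. It uses five lemmas on elementary linear subspaces, including a characterization of MSRD codes and a correspondence between subspaces over two different fields. It then proves an embedding theorem and applies it to an MSRD code. We need none of these steps. We treat each block separately and make the error vanish on a large subspace by interpolation.

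The idea of appending zero rows to a code is due to Gadouleau and Yan. For $\ell=1$ and $m\ge n$, the bound of Theorem~\ref{thm:main} and the code attaining it are theirs, and the general inequality could also be deduced from their bound block by block. Interpolation by linearized polynomials goes back to Ore~\cite{ore} and underlies the codes of Delsarte~\cite{delsarte} and Gabidulin~\cite{gabidulin}; see also~\cite{yh}. Our contribution to Theorem~\ref{thm:main} is the direct argument and the removal of the MSRD hypothesis. No result from the literature is used in the proofs.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:lower} contains the counterexamples and a short proof of the lower bound~\cite[Thm.~6]{olw}, after a necessary repair of one definition. Section~\ref{sec:upper} contains the main proof, which can be read on its own, and then recovers~\cite[Thms.~8 and~10]{olw}. Section~\ref{sec:conclusion} states what remains open.

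\section{Preliminaries}\label{sec:pre}
Throughout, $q$ is a prime power, $m,\ell,\eta$ are positive integers, $n=\ell\eta$ and $\mu=\min\{m,\eta\}$. Subspaces, dimensions and linear maps are taken over $\Fq$.

\subsection{Sum-Rank Metric}
After choosing a basis of $\Fqm$, a word of $\Fqm^n$ is a matrix $x=[x_1|\dots|x_\ell]$ with blocks $x_i\in\Fq^{m\times\eta}$. We also regard a block as a linear map from an $\eta$-dimensional to an $m$-dimensional space.

\begin{definition}
The \emph{sum-rank weight} of $x$ is $\wt(x)=\sum_i\rk(x_i)$, and the distance between $x$ and $y$ is $\wt(x-y)$. The \emph{ball} $\Ball(x,\rho)$ consists of the words at distance at most $\rho$ from $x$.
\end{definition}

\subsection{Covering Property}
\begin{definition}
A \emph{code} is a nonempty set of words. Its \emph{covering radius} is the least $\rho$ for which the balls of radius $\rho$ around its words cover the space. For an integer $\rho\ge0$, we denote by $\K(\rho)$ the least size of a code with covering radius at most $\rho$.
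\end{definition}

This is the quantity $\K_{SR,\ell}(\Fqm^n,\rho)$ of~\cite[Sec.~III]{olw}.

\section{Bounds for the Sphere Covering Problem}

\subsection{Lower Bounds}\label{sec:lower}
For $m\ge\eta$ and $\rho=n-1$, the right-hand side of~\eqref{eq:olw} is $q^{m-\eta+1}$. The following theorem therefore refutes~\eqref{eq:olw} for $2\le\eta\le m\le2\eta-2$. For a single square block, this covering number is also studied in~\cite{ds}.

\begin{theorem}\label{thm:top}
Let $2\le\eta\le m$. Then $\K(n-1)\ge q^{m-\eta+1}$, and the inequality is strict if $m\le2\eta-2$.
\end{theorem}
\begin{proof}
Take a code with covering radius at most $n-1$. For some $i$, the set $D$ of its $i$-th blocks has the property that no $X$ makes all the maps $X-A$, $A\in D$, injective. Otherwise, choosing such an $X$ in each block would give a word at distance $n$ from the code. Put $t=m-\eta+1$ and suppose $|D|\le q^t$. We show that $|D|=q^t$ and $t\ge\eta$, which proves both claims. After a translation, $0\in D$.

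Take any basis $e_1,\dots,e_\eta$ of $\Fq^\eta$. Try to define $X$ by choosing the vectors $y_j=Xe_j$ in turn, with $y_j$ outside
\[
L_j(A)=Ae_j+\langle y_1-Ae_1,\dots,y_{j-1}-Ae_{j-1}\rangle
\]
for every $A\in D$. This excludes at most $q^{t+j-1}$ of the $q^m$ vectors, so a choice exists for each $j<\eta$. A choice for $j=\eta$ would make every $X-A$ injective. Hence $|D|=q^t$ and the sets $L_\eta(A)$ partition $\Fq^m$, whatever the basis and the earlier choices.

Fix a nonzero $B\in D$. If $B$ is not injective, take a basis with $Be_\eta=0$. Then $0\in L_\eta(0)\cap L_\eta(B)$, a contradiction. So $B$ is injective. Suppose $t<\eta$ and fix $e_1\ne0$. The $q^\eta-q\ge q^t$ vectors $Bv$ with $v\notin\langle e_1\rangle$ are distinct and nonzero, while $\{Ae_1:A\in D\}$ has fewer than $q^t$ nonzero elements. We can thus choose the basis so that $y_1=Be_\eta$ is an allowed first choice. Then $y_1\in L_\eta(0)\cap L_\eta(B)$, again a contradiction.
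\end{proof}

The lower bound~\cite[Thm.~6]{olw} treats the size of the intersection of two balls as a function of the distance between their centers. In the sum-rank metric it is not such a function. For $m=\eta=\ell=2$, the set $\Ball(0,1)\cap\Ball(x,1)$ has $q^2+q$ elements if the blocks of $x$ have ranks $(2,0)$, and $2$ elements if they have ranks $(1,1)$. The argument in~\cite{olw} needs a lower estimate, so we fix $\rho$ and put $V=|\Ball(0,\rho)|$ and
\[
I(\delta)=\min_{\wt(x)=\delta}|\Ball(0,\rho)\cap\Ball(x,\rho)|,\quad 0\le\delta\le\mu\ell .
\]
This agrees with the quantity in~\cite{olw} wherever the latter is well defined. For $\ell=1$, the next lemma is in~\cite[Sec.~IV-B]{gy08}.

\begin{lemma}\label{lem:mono}
The function $I$ is nonincreasing.
\end{lemma}
\begin{proof}
Let $x$ attain $I(\delta)$, where $\delta<\mu\ell$. Some block of $x$ has rank less than $\mu$. Invertible column operations within a block are linear isometries, so we may assume that this block has a zero column. Replace that column by a vector $e$ outside the column space of the block. The resulting word $x'$ has weight $\delta+1$.

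Fix all other columns of a word $y$. Let $S$ and $T$ be the sets of values of the remaining column for which $y\in\Ball(0,\rho)$ and $y\in\Ball(x,\rho)$, respectively. A column adds one to the rank of its block exactly when it lies outside the span of the other columns. So each of $S,T$ is empty or a subspace. The corresponding set for $x'$ is $T+e$, and $S\cap(T+e)$ is empty or a coset of $S\cap T$. Summing over the fixed columns gives $I(\delta+1)\le I(\delta)$.
\end{proof}

The proofs in~\cite{gy08,gy09,olw} order the code greedily and apply the Singleton bound. It is enough to sort the code lexicographically and subtract the overlaps of consecutive balls, as in Hunter's inequality~\cite{hunter}.

\begin{theorem}\label{thm:lower}
Let $0<\rho<\mu\ell$ and $0\le k\le n$. Put $\delta_j=\mu\ell-\lfloor\mu j/\eta\rfloor$ and $I_j=I(\delta_j)$. Then
\begin{align*}
\K(\rho)\,(V-I_k)\ge{}&q^{mn}-q^{mk}I_k\\
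&+\sum_{j=1}^k\bigl(q^{mj}-q^{m(j-1)}\bigr)I_{j-1}.
\end{align*}
\end{theorem}
\begin{proof}
Read a word as a string of $\mu\ell$ letters: the columns of its blocks if $m\ge\eta$, and their rows otherwise. The alphabet has size $q^{m\eta/\mu}$. List an optimal code lexicographically as $c_1,\dots,c_K$, and let $d_i=\wt(c_{i+1}-c_i)$. Each ball after the first overlaps its predecessor, so
\[
q^{mn}\le KV-\sum_{i=1}^{K-1}I(d_i).
\]
If $d_i>\delta_j$, then $c_i$ and $c_{i+1}$ differ within their first $\lfloor\mu j/\eta\rfloor$ letters. There are at most $q^{mj}$ prefixes of this length, so this happens for at most $q^{mj}-1$ indices $i$. Moreover,
\[
I(d_i)\ge I_k-\sum_{1\le j\le k,\ d_i>\delta_j}(I_j-I_{j-1})
\]
by Lemma~\ref{lem:mono}, since the right-hand side telescopes to $I_s$ for the largest $s\le k$ with $d_i\le\delta_s$. As $I_j\ge I_{j-1}$, we obtain
\[
q^{mn}\le KV-(K-1)I_k+\sum_{j=1}^k(q^{mj}-1)(I_j-I_{j-1}).
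\]
Collecting the coefficient of each $I_j$ gives the claim.
\end{proof}

The inequality derived in the proof of~\cite[Thm.~6]{olw} omits some terms of the sum and has $I(\delta_j+1)$ in place of $I_{j-1}$. Here we round its non-integral distances up and set $I=0$ beyond $\mu\ell$. Since $\delta_{j-1}\le\delta_j+1$, it follows from Theorem~\ref{thm:lower}.

\subsection{Upper Bounds}\label{sec:upper}
We come to the main result.

\begin{theorem}\label{thm:main}
Let $0\le\rho\le\mu\ell$ and $u=\min\{\lfloor\rho/\ell\rfloor,|m-\eta|\}$. Then
\[
\K(\rho)\le q^{(m-u)(n-\rho)}.
\]
In particular, \eqref{eq:olw} holds whenever $\lfloor\rho/\ell\rfloor\le|m-\eta|$.
\end{theorem}
\begin{proof}
First let $m\ge\eta$. Since $m-u\ge\eta$, the field $F=\mathbb{F}_{q^{m-u}}$ has a subspace $E$ of dimension $\eta$. Regard blocks as linear maps $E\to F\times\Fq^u$. Since $u\ell\le\rho\le n$, we can write $n-\rho=k_1+\dots+k_\ell$ with $0\le k_i\le\eta-u$. Let $\Code$ consist of all words whose $i$-th block, for each $i$, is $(f_i,0)$ with
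\begin{equation}\label{eq:poly}
f_i(z)=\sum_{0\le j<k_i}a_{ij}z^{q^j},\qquad a_{ij}\in F.
\end{equation}
These maps are linear, and $|\Code|\le|F|^{n-\rho}$.

Take any word, with blocks $(g_i,h_i)$. The kernel of $h_i$ has dimension at least $\eta-u$, so it contains a subspace $U_i$ of dimension $k_i$. Distinct polynomials~\eqref{eq:poly} differ on $U_i$, because their difference has degree less than $q^{k_i}=|U_i|$. There are $|F|^{k_i}$ such polynomials and equally many linear maps $U_i\to F$, so one of them, $f_i$, agrees with $g_i$ on $U_i$. Then $(g_i-f_i,h_i)$ vanishes on $U_i$ and has rank at most $\eta-k_i$. The word is therefore within distance $\sum_i(\eta-k_i)=\rho$ of $\Code$.

If $m<\eta$, transpose every block. This is an isometry that exchanges $m$ and $\eta$, so the first case gives the exponent
\[
(\eta-u)(m\ell-\rho)=(m-u)(n-\rho)-(\eta-m)(\rho-u\ell),
\]
which is at most $(m-u)(n-\rho)$.
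\end{proof}

Theorem~\ref{thm:main} contains every case to which the argument of~\cite{olw} applies. For $\rho\in\{0,n\}$ the two bounds coincide. For $0<\rho<n$, that argument needs an $[n,n-\rho,\rho+1]$ code over $\mathbb{F}_{q^\nu}$, where $\nu=m-\lfloor\rho/\ell\rfloor$. Suppose that such a code exists. The blocks have $\nu\ell$ rows in total, and $\rho<\nu\ell$ because some word has weight greater than $\rho$. The $q^{\eta\rho}$ words supported on $\rho$ fixed rows lie in distinct cosets of the code, and there are $q^{\nu\rho}$ cosets. Hence $\eta\le\nu$, that is, $\lfloor\rho/\ell\rfloor\le m-\eta$.

\begin{corollary}\label{cor:iff}
Let $2\le\eta\le m$. Then~\eqref{eq:olw} holds for all $0\le\rho\le n$ if and only if $m\ge2\eta-1$. In that case $\K(n-1)=q^{m-\eta+1}$.
\end{corollary}
\begin{proof}
The case $\rho=n$ is trivial, and $\lfloor\rho/\ell\rfloor\le\eta-1$ for $\rho<n$. Now combine Theorems~\ref{thm:top} and~\ref{thm:main}.
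\end{proof}

Although it is no longer needed for the main bound, the embedding theorem~\cite[Thm.~8]{olw} follows from the same counting. In suitable bases, a linear embedding of $\Fqm$ into $\mathbb{F}_{q^{m+u}}$ appends $u$ zero rows to each word. It preserves the number of codewords, which is how the dimension of the image in that theorem has to be read. We allow the $\ell$ blocks to have arbitrary nonnegative lengths with sum $n$.

\begin{theorem}\label{thm:pad}
Let $0\le u\ell\le\rho\le n$, and let $\Code\subseteq\Fq^{m\times n}$ consist of $q^{m(n-\rho)}$ words at pairwise distance greater than $\rho$. Appending $u$ zero rows gives a code with covering radius at most $\rho$. Equality holds if $\Code$ has covering radius $\rho$.
\end{theorem}
\begin{proof}
Take a word with blocks $(g_i,h_i)$, where $h_i$ consists of the last $u$ rows. Since $\sum_i\dim\ker h_i\ge n-u\ell$, there are subspaces $U_i\subseteq\ker h_i$ whose dimensions sum to $n-\rho$. Two words of $\Code$ that agree on every $U_i$ are within distance $\rho$, hence equal. There are $|\Code|$ tuples of linear maps $U_i\to\Fq^m$, so some $c\in\Code$ has $c_i=g_i$ on $U_i$ for all $i$. The blocks $(g_i-c_i,h_i)$ then have total rank at most $\rho$. The last claim holds because deleting rows cannot increase a rank.
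\end{proof}

Returning to $\ell$ blocks of length $\eta$, we obtain~\cite[Thm.~10]{olw} with its hypothesis $n_j+\rho_j\le m$ relaxed.

\begin{corollary}
Let $n=\sum_jn_j$ and $\rho=\sum_j\rho_j$ with $n_j\ge1$ and $0\le\rho_j\le n_j$. Put $u_j=\lfloor\rho_j/\ell\rfloor$ and assume $n_j+u_j\le m$ for all $j$. Then
\[
\K(\rho)\le q^{m(n-\rho)-\sum_ju_j(n_j-\rho_j)}.
\]
\end{corollary}
\begin{proof}
Split the columns into groups of sizes $n_j$. The blocks cut each group into $\ell$ parts, some possibly empty. For group $j$, take the polynomials of the form~\eqref{eq:poly} with $n_j-\rho_j$ coefficients in $\mathbb{F}_{q^{m-u_j}}$, as maps on an $n_j$-dimensional subspace of that field. A nonzero one has fewer than $q^{n_j-\rho_j}$ roots. Its rank therefore exceeds $\rho_j$, and so does the sum of the ranks of its parts. By Theorem~\ref{thm:pad}, the words on group $j$ are covered by $q^{(m-u_j)(n_j-\rho_j)}$ balls of radius $\rho_j$. The product of these codes has covering radius at most $\rho$, since the rank of a block is at most the sum of the ranks of its parts.
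\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
For $\lfloor\rho/\ell\rfloor\le|m-\eta|$, the bound~\eqref{eq:olw} follows from one interpolation in each block, without MSRD codes or elementary linear subspaces. Outside this range, Theorem~\ref{thm:main} gives the exponent $(m-|m-\eta|)(n-\rho)$ instead, and Theorem~\ref{thm:top} shows that~\eqref{eq:olw} can fail. For $2\le\eta\le m$, Corollary~\ref{cor:iff} determines the block sizes for which~\eqref{eq:olw} holds at every radius. We have not determined all the individual radii with $\lfloor\rho/\ell\rfloor>|m-\eta|$ at which it holds.

\end{document}
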